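# When Does Correlation Beat Matching? Bernoulli Trials with a Heavy-Tailed Index

Claude

*Autonomous unpublished manuscript*

## Abstract

When every unit is treated with probability $1/2$, the design that minimizes the variance of the IPW estimator solves a knapsack problem in the index $g(X)=\mathbb E[Y(1)+Y(0)\mid X]$. If the outcomes have finite variance, its advantage over matched pairs vanishes asymptotically. We ask what happens when the index is known but heavy-tailed, for IID units with finite residual variance.

Stratification attains the variance lower bound if and only if $x^2\mathbb P(|g|>x)\to0$. The knapsack design attains it if and only if the truncated mean of $|g|$ is slowly varying, which covers every finite-mean law and Zipf's law. In all remaining cases, no design makes the estimator consistent.

We then determine how many units must be randomized jointly, for a nonnegative index with an eventually monotone power-law density of tail index $a\in[1,2)$. For hybrid designs, which group consecutive units, the threshold group size is asymptotically $(1/a-1/2)\log_2 n$. If the grouping is unrestricted, independent groups of size at most $k_n$ can give root-$n$ consistency if and only if $k_n-\log_{1+a}\log n\to\infty$. A greedy design attains this threshold and the variance lower bound while leaving almost all units in pairs.

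## 1 Introduction

Suppose that $n$ units with known covariates are to be randomized, each with treatment probability $1/2$, and that the average treatment effect will be estimated by inverse propensity weighting (IPW). The design affects the variance only through how well it balances the index $g_i=\mathbb E[Y_i(1)+Y_i(0)\mid X_i]$. Bai (2022) showed that the best stratified design pairs units that are adjacent in $g$. Cytrynbaum (2023) and Morrison and Owen (2024) showed that the best design of all splits the units into two sets with nearly equal totals of $g$ and tosses one coin. We call this the knapsack design. Morrison and Owen also introduced a shift-invariant version, and a more robust hybrid that tosses one coin for each group of consecutive units.

Under finite second moments, Morrison and Owen obtain the same asymptotic variance as for matched pairs, and they conclude that the gain is confined to finite samples. Their simulations, however, show large gains when the index has a long tail. This suggests two questions. For which distributions of $g$ does correlation give a first-order gain? And when it does, how many units must share a coin?

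These questions arise whenever the units differ greatly in size, as cities and firms do (Gabaix, 1999; Axtell, 2001). For example, let $X_i$ be the size of a market, with finite mean and infinite variance, and let $Y_i(z)$ be Poisson with mean $\lambda_zX_i$. The residual variance is finite, and the index is a multiple of the heavy-tailed $X_i$.

We answer the first question without any regularity conditions on the distribution of $g$. Stratification stops being efficient at tails of order $x^{-2}$, while the knapsack design remains efficient through tails of order $x^{-1}$. For a Pareto index with tail $x^{-a}$ and $1\le a<2$, the ratio of their variances grows like $n^{2/a-1}$. There is also a dichotomy: either the knapsack design is efficient, or no design is consistent.

Our main result answers the second question for power-law tails with $1\le a<2$. Groups of bounded size never improve on the rate of matched pairs. In a hybrid, each additional unit per group roughly halves the imbalance, so the groups must have size of order $\log n$. It is much better to group units of very different sizes. Each additional unit then raises the relative imbalance roughly to the power $1+a$, and we prove that no grouping does better. This locates the critical group size at $\log_{1+a}\log n$, up to a bounded additive term.

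Efficiency results for covariate-adaptive designs, including Bai et al. (2022) and the recent finite-sample theory of Cytrynbaum (2026), assume square-integrable outcomes. For a single covariate $g$, the Gram–Schmidt walk of Harshaw et al. (2024) guarantees a mean squared imbalance of order $\max_i g_i^2$. Under a power law this is the order that matched pairs already achieve. Work on heavy-tailed experiments has mostly changed the estimator (Chen and Au, 2022; Athey et al., 2023). A known index could likewise be subtracted at the analysis stage. Like Morrison and Owen, we keep the unadjusted estimator and ask what design alone can do.

Our proofs draw on the theory of random number partitioning. Exponentially small optima are known for light-tailed weights (Karmarkar et al., 1986; Borgs et al., 2001, 2009), and Kallus (2018) brought such results to experimental design. Lemma 4 adapts the Fourier second-moment method of that literature. Lemma 1 is the classical argument behind Kakeya's (1914) theorem on subsums and the longest-processing-time rule. Frenk and Rinnooy Kan (1987) analyzed that rule under a finite mean, and the finite-mean case of Theorem 1(a), without the equal-size constraint, is essentially theirs. Our greedy design is a random analogue of Sylvester's expansion into unit fractions. To our knowledge, the dichotomy and the group-size thresholds are new.

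Section 2 gives the setting. Section 3.1 compares stratified and knapsack designs, Section 3.2 treats hybrids, and Section 3.3 finds the smallest possible groups. Section 4 gives a central limit theorem when only a proxy for the index is available. All proofs are in Appendix A.

## 2 Setup

The triples $(Y_i(1),Y_i(0),X_i)$ are IID, and $n$ is even. Given $X_i$, the outcome $Y_i(z)$ has finite mean $\mu_z(X_i)$ and finite variance $\sigma_z^2(X_i)$. The index is $g_i=\mu_1(X_i)+\mu_0(X_i)$. We write $g$ both for the vector of indices and for a generic draw.

A *design* is a conditional law for $Z\in\{0,1\}^n$ given $X=(X_1,\dots,X_n)$ with $\mathrm{Bern}(1/2)$ marginals. Given $X$, the vector $Z$ is independent of the potential outcomes. With $W_i=2Z_i-1$ and $Y_i=Y_i(Z_i)$, the estimand and the estimator are
$$\tau_n=\frac1n\sum_{i=1}^n\bigl(\mu_1(X_i)-\mu_0(X_i)\bigr),\qquad \hat\tau_n=\frac2n\sum_{i=1}^nW_iY_i .$$
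Direct substitution gives
$$\hat\tau_n-\tau_n=\frac1nW^\top g+\frac2n\sum_{i=1}^nW_i\bigl(Y_i-\mu_{Z_i}(X_i)\bigr).\tag{1}$$
The two terms are conditionally uncorrelated, so that, as in Bai (2022),
$$n\operatorname{Var}(\hat\tau_n\mid X)=\frac2n\sum_{i=1}^n\bigl(\sigma_1^2(X_i)+\sigma_0^2(X_i)\bigr)+\frac{V_n}{n},\qquad V_n=\mathbb E[(W^\top g)^2\mid X].\tag{2}$$

We make the following assumption throughout. It places no moment condition on $g$.

**Assumption 1.** The index is not almost surely constant, and $\nu^2=2\mathbb E[\sigma_1^2(X_i)+\sigma_0^2(X_i)]$ is finite and positive.

The second term of (1) is then $O_p(n^{-1/2})$ under every design, and $\nu^2$ is an asymptotic lower bound for (2).

**Definition 1.** A sequence of designs is *efficient* if $n\operatorname{Var}(\hat\tau_n\mid X)\to\nu^2$ in probability, or equivalently if $V_n=o_p(n)$. It is *root-$n$ consistent* if $\hat\tau_n-\tau_n=O_p(n^{-1/2})$.

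Efficient designs are root-$n$ consistent, by Chebyshev's inequality.

Call a sign vector *balanced* if its entries sum to zero, and put
$$D(g)=\min_{w\in\{\pm1\}^n}|w^\top g|,\qquad D_0(g)=\min_{w\text{ balanced}}|w^\top g| .$$
The knapsack design takes $W=\pm w$ for a minimizer $w$ of the first problem, so it has $V_n=D(g)^2$. Its shift-invariant version has $V_n=D_0(g)^2$. Every design satisfies $|W^\top g|\ge D(g)$. A *stratified design* treats a uniformly random half of each of several even-sized strata, independently across strata.

**Definition 2.** A design has *group size at most $k$* if the units can be partitioned, as a function of $X$, into groups of at most $k$ units whose assignment vectors are independent given $X$. We write $V_n^*(k)$ for the smallest $V_n$ among these designs.

The law within a group is arbitrary. Small groups protect against a wrong index, since for any error vector $e$, summing over the groups $G$,
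$$\mathbb E[(W^\top e)^2\mid X]\le\min\Bigl\{k\|e\|_2^2,\ \|e\|_\infty^2\sum_G|G|^2\Bigr\}.\tag{3}$$

Our results on group size use a power-law tail.

**Assumption 2.** The index is nonnegative. On some interval $(x_*,\infty)$ with $x_*>0$, it has a nonincreasing density $f$ such that $x^{1+a}f(x)$ is bounded above and away from zero. Here $1\le a<2$.

This includes the Pareto, Lomax, Fréchet and half-$t$ laws with tail index $a$.

## 3 Design construction

### 3.1 Stratified and knapsack designs

Write $\bar F(x)=\mathbb P(|g|>x)$ and $M(x)=\mathbb E[|g|\mathbf 1\{|g|\le x\}]$. We begin with the reach of stratification.

**Proposition 1.** An efficient sequence of stratified designs exists if and only if $x^2\bar F(x)\to0$. Under Assumption 2, the optimal stratified design has $V_n$ of exact order $n^{2/a}$ in probability.

The difficulty is that the largest unit has no close partner. A correlated design can offset it against many smaller units, provided that
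$$x\bar F(x)/M(x)\to0\qquad\text{as }x\to\infty.\tag{4}$$
Condition (4) is equivalent to slow variation of $M$. It is also the classical condition for the largest $|g_i|$ to be negligible, in probability, relative to their sum (O'Brien, 1980). It holds if $\mathbb E|g|<\infty$, and it holds if $\bar F(x)$ is of order $1/x$.

**Theorem 1.**

(a) If (4) holds, there is a constant $A$ with $\mathbb P(D_0(g)\le A)\to1$. Hence the knapsack design and its shift-invariant version are efficient.

(b) If (4) fails, there is no sequence of designs under which $\hat\tau_n-\tau_n\to0$ in probability.

Under Assumption 2, the variance of matched pairs therefore exceeds that of the knapsack design by a factor of order $n^{2/a-1}$. Theorem 1 also shows that there are no intermediate rates. If some design is consistent, then some design is efficient.

The failure in part (b) need not affect every sample. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $0<a<1$, define
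$$q(a)=\mathbb P\Bigl(\sum_{j\ge1}w_j\Gamma_j^{-1/a}=0\text{ for some signs }w_1,w_2,\dots\Bigr).$$

**Theorem 2.** Suppose that $\bar F$ is regularly varying with index $-a$, where $0<a<1$, and let $n\bar F(b_n)\to1$. There is a constant $A$ such that, whenever $A\le t_n=o(b_n)$, both $\mathbb P(D(g)\le t_n)$ and $\mathbb P(D_0(g)\le t_n)$ converge to $q(a)$. Moreover,
$$0<\prod_{j\ge1}(1-2^{-aj})\le q(a)\le1-\frac{\sin\pi a}{\pi a}<1 .$$

Here $b_n/n\to\infty$. So with limiting probability $q(a)$ the knapsack design attains the variance lower bound, and otherwise the error of every design diverges. The covariates determine which case holds, before any treatment is assigned.

### 3.2 Hybrid designs

Let $k$ be even. The hybrid of Morrison and Owen sorts the units by $g$ and cuts them into consecutive groups of size $k$ or $k+2$. It then runs the knapsack design, or its shift-invariant version, independently in each group. They take $k$ of order $n^{1-\alpha}$ with $0<\alpha<1$. The next result shows that all of these choices are efficient, and that logarithmic groups suffice.

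**Theorem 3.** Let Assumption 2 hold, and put $\kappa=1/a-1/2$. The following hold for both versions of the hybrid, with $k=k_n$.

(a) If $k_n=o(n)$ and $\liminf k_n/\log_2n>\kappa$, the hybrid is efficient.

(b) If $k_n-\kappa\log_2n\to-\infty$, the hybrid is not root-$n$ consistent.

The threshold comes from the top group, whose imbalance is about $n^{1/a}2^{-k}$. For part (a) we must also rule out an unlucky group among the many others, which requires a tail bound for the optimal partition.

### 3.3 The smallest groups

Grouping similar units is the principle behind stratification, but here it is far from optimal.

**Theorem 4.** Let Assumption 2 hold.

(a) For every $\gamma>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\gamma$,
$$n^{2/a}\exp\{-C(1+a)^k\}\ \le\ V_n^*(k)\ \le\ n^{2/a}\exp\{-(1+a)^k/C\}+n^{3/4}$$
simultaneously for all $k\ge C$.

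(b) A root-$n$ consistent sequence of designs with group size at most $k_n$ exists if and only if
$$k_n-\frac{\log\log n}{\log(1+a)}\to\infty .$$
In that case the designs can be chosen to be efficient and to treat exactly half of every group.

To see where $1+a$ comes from, write $x_1\ge\cdots\ge x_n$ for the sorted indices, and call $r$ the *rank* of $x_r$. Then $x_r$ is of order $(n/r)^{1/a}$, and the spacings near it are of order $x_r/r$. If the current imbalance of a group is close to $x_R$, adding a unit of rank near $R$ leaves an imbalance of order $x_R/R$. That is the size of a unit of rank $R^{1+a}$, and the step can be repeated. Algorithm 1 does this for all of the large units, without using any unit twice.

---

**Algorithm 1: Construction of the alternating design**

**Input:** sorted values $x_1\ge\cdots\ge x_n\ge0$, an even number $m\ge2$, and an integer $J\ge0$.

1. **Start** a group. The first group starts with units $1,\dots,m$ and balanced signs attaining $D_0(x_1,\dots,x_m)$. Each later group starts with the two unused units of smallest rank, with opposite signs.
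2. **Extend** it. Let $s$ be its signed sum. Among the unused units of even rank with value at least $|s|$, add the one of largest rank, with sign $-\operatorname{sgn}(s)$. Do this at most $J$ times, and only while $|s|>\log n$ and such a unit exists.
3. **Balance** it. If step 2 added an odd number of units, add the unused unit of largest rank, with the sign that balances the group.
4. **Repeat** from step 1 if some unused value exceeds $n^{1/3}$. Otherwise pair the unused units consecutively, with opposite signs within each pair.
5. **Output** $W$, after multiplying the signs in each group and each pair by an independent fair sign.

---

Each addition in step 2 overshoots zero, so the added signs alternate and one unit suffices in step 3. The design is therefore shift-invariant in the outcomes, and its group size is at most $m+J+1$. It requires a sort, one search per added unit, and one partitioning problem of size $m$, where $m$ may grow arbitrarily slowly.

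**Proposition 2.** Let Assumption 2 hold and let $\gamma>0$. There is an $m_0$ such that the following holds for all large $n$ and each even $m\in[m_0,\log n]$. With probability at least $1-\gamma$, Algorithm 1 gives
$$V_n\le n^{2/a}\exp\{-(1+a)^J\}+n^{3/4}\qquad\text{for every }J\ge0 .$$

The lower bound in Theorem 4(a) shows that, down to the level needed for efficiency, an exhaustive search over all groupings saves only $O_p(1)$ in group size over this greedy rule.

## 4 Asymptotic behavior under a proxy

The alternating design does not need the exact index. It is enough to know its heavy-tailed part up to scale.

**Theorem 5.** Suppose that a known proxy $h=h(X)$ satisfies Assumption 2 in place of $g$. Suppose also that $g=\beta h+\phi(h)$, where $\beta$ and $\phi$ are unknown and $\mathbb E|\phi(h)|^p<\infty$ for some $p>2$. Run Algorithm 1 on the values $h(X_i)$, with $J=\lceil\log_2\log n\rceil+1$ and with even $m\to\infty$, $m\le\log n$. Then the design is efficient,
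$$\sqrt n(\hat\tau_n-\tau_n)\xrightarrow{\ d\ }N(0,\nu^2),$$
and its groups, including the pairs, satisfy $\sum_G|G|^2=2n+o_p(n)$.

These inputs do not depend on $a$. Matched pairs have $\sum_G|G|^2=2n$, so the bound (3) for uniformly bounded errors in the index is asymptotically the same for the two designs.

Our results are asymptotic, and we have not optimized the constants. They also rely on Assumption 1. If the noise is as heavy-tailed as the index, the second term of (1) is no longer of order $n^{-1/2}$, and balancing $g$ does not address it.

## Appendix A: Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, $k$, $m$ or $J$.

### Proof of Proposition 1

By Bai (2022), pairing consecutive sorted units minimizes $V_n$ among stratified designs. For that design, $V_n$ is the sum of the squared within-pair gaps, which is at most $4\max_ig_i^2$. If $x^2\bar F(x)\to0$, a union bound shows that this is $o_p(n)$.

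Conversely, suppose that $x^2\bar F(x)\ge c_0>0$ for arbitrarily large $x$. Given such an $x$, let $y$ maximize $y^3\bar F(y)$ among the numbers $x,x/2,x/4,\dots$ that are at least one. Then $y^3\bar F(y)\ge c_0x$. It follows that $y\to\infty$, that $y^2\bar F(y)\ge c_0$, and that $\bar F(y/2)\le8\bar F(y)$ once $y\ge2$.

Choose an even $n$ with $1/32\le n\bar F(y)\le1/16$. With probability at least $n\bar F(y)(1-n\bar F(y/2))\ge1/64$, one $|g_i|$ exceeds $y$ and all the others are at most $y/2$. On this event $V_n\ge y^2/4\ge4c_0n$, so the design is not efficient.

Under Assumption 2 we have $(x_1-x_2)^2\le V_n\le x_1^2$. Both sides have exact order $n^{2/a}$ in probability, by Lemma 3 below and the remark following it. ∎

### Two lemmas on greedy signs

**Lemma 1.** Let $A\ge0$ and $d_1,\dots,d_N\ge0$. Suppose that each $d_j>A$ is at most the sum of the strictly smaller $d_l$. If $|s|\le\sum_jd_j$, there are signs with $|s+\sum_jw_jd_j|\le A$.

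*Proof.* Sort the $d_j$ in decreasing order, and give each the sign opposite to the running sum. The absolute running sums satisfy $\rho_j=|\rho_{j-1}-d_j|\le\max\{\rho_{j-1}-d_j,\,d_j\}$. By induction, $\rho_j\le A+\sum_{l>j}d_l$. ∎

For a nonnegative random variable $d$, write $M_d(x)=\mathbb E[d\mathbf 1\{d\le x\}]$ and $\omega(x)=x\mathbb P(d>x)/M_d(x)$.

**Lemma 2.** Let $d_1,\dots,d_N$ be IID copies of $d$. Suppose that $M_d(A)>0$, and that $M_d(2x)\le2\varrho M_d(x)$ for all $x\ge A$, where $\varrho<1$. For $\Lambda\ge4$, there is a number $u>NM_d(A)/\Lambda$ such that $N\mathbb P(d>u)\le\Lambda\omega(u)$ and, with probability at least $1-4/((1-\varrho)\Lambda)$,
$$\sum_ld_l\mathbf 1\{d_l<x\}\ge x\qquad\text{for all }x\in(A,u].$$

*Proof.* Put $\lambda(v)=NM_d(v)/v$, so that $\lambda(2v)\le\varrho\lambda(v)$ for $v\ge A$. Let $u$ be the first of $A,2A,4A,\dots$ with $\lambda(u)<\Lambda$. This gives the first two claims.

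For $v=2^jA<u$, the sum $S_v=\sum_ld_l\mathbf 1\{d_l\le v\}$ has mean $\lambda(v)v\ge4v$ and variance at most $\lambda(v)v^2$. Chebyshev's inequality gives $\mathbb P(S_v<2v)\le4/\lambda(v)$. These bounds sum to at most $4/((1-\varrho)\Lambda)$. Finally, $S_v\ge2v$ gives the desired inequality for $x\in(v,2v]$. ∎

Since $M_d(2x)\le(1+2\omega(x))M_d(x)$, Lemma 2 applies with $\varrho=3/4$ whenever $\omega\le1/4$ on $[A,\infty)$.

### Proof of Theorem 1

(a) In the original IID order, let $d_l=|g_{2l}-g_{2l-1}|$ for $l\le N=n/2$. Every signed sum of the $d_l$ is a balanced signed sum of the $g_i$.

We first check that $\omega(x)\to0$. Clearly $\mathbb P(d>x)\le2\bar F(x/2)$. Choose $b$ with $\mathbb P(|g|\le b)\ge1/2$. For $x\ge2b$, restricting to the event $\{|g_1|\le x/2,\ |g_2|\le b\}$ gives $M_d(x)\ge(M(x/2)-b)/2$. Also, $M_d$ is eventually bounded away from zero, because $g$ is not constant. Together these give $M_d(x)\ge cM(x/2)$ for large $x$, so (4) implies $\omega(x)\to0$.

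Fix $A$ with $M_d(A)>0$ and $\omega\le1/4$ on $[A,\infty)$, and apply Lemma 2. For fixed $\Lambda$ we have $u\to\infty$, and hence $\mathbb P(\max_ld_l>u)\le\Lambda\omega(u)\to0$. Lemma 1 with $s=0$ now gives $\limsup\mathbb P(D_0(g)>A)\le16/\Lambda$. Let $\Lambda\to\infty$.

(b) If (4) fails, then $\mathbb E|g|=\infty$, and for some $L\ge1$ there are arbitrarily large $x$ with $M(x)\le Lx\bar F(x)$. For each such $x$, choose an even $n$ with $1/(8L)\le n\bar F(x)\le1/(4L)$. Then $n\to\infty$ and $nM(x)\le x/4$.

Consider the event that one $|g_i|$ exceeds $x$ and the other absolute values sum to at most $x/2$. By a union bound and Markov's inequality for the truncated sum, it has probability at least
$$n\bar F(x)\bigl(1-n\bar F(x)-2nM(x)/x\bigr)\ge\frac1{32L}.$$
On this event, every assignment has $|W^\top g|/n\ge x/(2n)\ge2M(x)$, which tends to infinity. The claim follows from (1). ∎

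### Proof of Theorem 2

Let $\zeta_j=\Gamma_j^{-1/a}$. We use the standard order-statistics form of the stable limit theorem (LePage et al., 1981): the values $|g_i|/b_n$, sorted in decreasing order and padded with zeros, converge in distribution in $\ell^1$ to $\zeta$. The same is true of the $n/2$ values $d_l/b_n$ from the previous proof, because $\mathbb P(d>x)\sim2\bar F(x)$ for a regularly varying tail.

The map $D$ is 1-Lipschitz on $\ell^1$, and the minimum defining it is attained by compactness. Hence $D(g)/b_n$ converges in distribution to $D(\zeta)$, and $\limsup\mathbb P(D(g)\le t_n)\le q(a)$.

For the reverse bound, fix $K\ge1$ and consider the open set
$$U_K=\Bigl\{y\in\ell^1:\ D(y_1,\dots,y_K)<\sum_{j>K}y_j\Bigr\}.$$
If $D(\zeta)=0$, then $\zeta$ satisfies the corresponding weak inequality. Equality has probability zero, since $\zeta_1$ has a density given the other points. So the sorted differences lie in $U_K$ with probability at least $q(a)-o(1)$.

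By Karamata's theorem, $\omega(x)\to(1-a)/a$ and $M_d(2x)/M_d(x)\to2^{1-a}<2$. Lemma 2 therefore applies for some fixed $A$. By Markov's inequality, the probability that more than $K$ differences exceed $u$ is at most $C\Lambda/K$. Sign the $K$ largest differences optimally and apply Lemma 1 to the rest. This gives
$$\liminf\mathbb P(D_0(g)\le A)\ge q(a)-C/\Lambda-C\Lambda/K .$$
Let $K\to\infty$ and then $\Lambda\to\infty$. Since $D\le D_0$, both limits follow.

The ratios $\Gamma_j/\Gamma_{j+1}$ are independent, with distribution functions $v^j$ on $[0,1]$. Thus, with probability $\prod_j(1-2^{-aj})$, we have $\zeta_{j+1}\ge\zeta_j/2$ for all $j$. On that event $\zeta_j\le\sum_{l>j}\zeta_l$ for all $j$, and the induction in Lemma 1 with $A=0$ gives $D(\zeta)=0$.

On the other hand, $D(\zeta)>0$ if one point exceeds the sum of the others. The total $S=\sum_j\zeta_j$ satisfies $\mathbb Ee^{-tS}=\exp\{-\Gamma(1-a)t^a\}$. By the Mecke formula, that event has probability
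$$\mathbb E\int_S^\infty ay^{-1-a}\,dy=\mathbb E[S^{-a}]=\frac1{\Gamma(a)}\int_0^\infty t^{a-1}e^{-\Gamma(1-a)t^a}dt=\frac{\sin\pi a}{\pi a}.\qquad∎$$

### Order statistics and optimal partitions

From here on, Assumption 2 is in force and $\delta=\bar F(x_*)/2$.

**Lemma 3.** For every $\gamma>0$ there is a constant $B$ such that, for large $n$ and with probability at least $1-\gamma$, every $r\le\delta n$ satisfies $x_{r+1}>x_*$ and
$$B^{-1}(n/r)^{1/a}\le x_r\le B(n/r)^{1/a},\qquad x_r-x_{r+1}\le B(n/r)^{1/a}\frac{\log2r}{r}.\tag{5}$$

*Proof.* We may write $x_r=\bar F^{-1}(\Gamma_r/\Gamma_{n+1})$. With probability tending to one, the arguments for $r\le\delta n+1$ lie below $2\delta$. On that range, $\bar F^{-1}(v)$ has exact order $v^{-1/a}$, and its derivative is $O(v^{-1-1/a})$. The suprema over $r$ of $\Gamma_r/r$, $r/\Gamma_r$ and $(\Gamma_{r+1}-\Gamma_r)/\log2r$ are almost surely finite, which gives (5). ∎

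We also use the Markov property of order statistics. Given $x_{k+1}=v>x_*$ and all smaller values, the ratios $x_1/v,\dots,x_k/v$, taken in random order, are IID. Their density is nonincreasing on $(1,\infty)$ and lies between $cy^{-1-a}$ and $Cy^{-1-a}$, uniformly in $v$. In particular, $x_1/x_2$ has a bounded conditional density.

**Lemma 4.** For $A\ge1$ and $\epsilon>0$ there is a constant $C$ with the following property. Let $k$ be even. Let $\xi_1,\dots,\xi_k$ be IID, with a density that is supported on a subinterval of $[0,A]$, monotone there, and bounded by $A$. Then for $|t|\le A$ and $0<\eta\le1$,
$$\mathbb P\Bigl(\min_{w\text{ balanced}}|t+w^\top\xi|\ge\eta\Bigr)\le C\,2^{-(1-\epsilon)k}/\eta .$$

*Proof.* We may assume that $k$ is large. Let $\psi(x)=(1-|x|)_+$. Its Fourier transform $\hat\psi(s)=(\sin(s/2)/(s/2))^2$ is integrable and takes values in $[0,1]$. For an even integer $j$, we have $\mathbf 1\{j=0\}=\pi^{-1}\int_{-\pi/2}^{\pi/2}e^{\mathrm ij\theta}d\theta$. By Fourier inversion, the sum of $\psi((t+w^\top\xi)/\eta)$ over balanced $w$ is therefore a positive multiple of
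$$I=\int_{-\pi/2}^{\pi/2}\int_{\mathbb R}\hat\psi(\eta s)\cos(ts)\prod_{j=1}^k\cos(\theta+s\xi_j)\,ds\,d\theta .$$
It suffices to bound $\mathbb P(I\le0)$. Fix $S\ge1$ with $1+A/S\le2^{\epsilon/2}$. Write $I=I_1+I_2$ for the contributions of $|s|\le S$ and $|s|>S$.

*Low frequencies.* On the set $\mathcal N=\{|\theta|+A|s|\le1\}$ the integrand is nonnegative. It is at least a positive constant where $|\theta|+A|s|\le k^{-1/2}$. So $\mathcal N$ contributes at least $c/k$.

Now take $(\theta,s)\notin\mathcal N$ with $|s|\le S$. If $|s|\le1/(4A)$, then $|\theta|>3/4$, and every $\theta+s\xi_j$ is at distance at least $1/2$ from $\pi\mathbb Z$.

If $|s|>1/(4A)$, let $\delta_0<1/2$. The points $x\in[0,A]$ for which $\theta+sx$ is within $\delta_0$ of $\pi\mathbb Z$ are covered by $H=2\lceil AS+2\rceil$ cells of a fixed grid of mesh $8A\delta_0$. Choose $\delta_0$ so that $8HA^2\delta_0\le1/16$. A given union of $H$ cells then contains at least half of the $\xi_j$ with probability at most $2^k16^{-k/2}=2^{-k}$. The number of such unions does not depend on $k$.

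Hence, outside an event of probability $C2^{-k}$, the product of cosines has modulus at most $(\cos\delta_0)^{k/2}$ throughout $\{|s|\le S\}\setminus\mathcal N$. In that case $I_1\ge c/k$.

*High frequencies.* The density has total variation at most $2A$, so its characteristic function satisfies $|\chi(s)|\le2A/|s|$. For $s,s'>S$,
$$\bigl|\mathbb E[\cos(\theta+s\xi_1)\cos(\theta'+s'\xi_1)]\bigr|\le\frac{|\chi(s-s')|+|\chi(s+s')|}2\le\min\Bigl\{2^{-1+\epsilon/2},\frac{2A}{|s-s'|}\Bigr\}.$$
By the symmetry $(\theta,s)\mapsto(-\theta,-s)$, the term $I_2$ is twice the integral over $s>S$. In $\mathbb E[I_2^2]$, use the first bound for $k-2$ of the factors, and bound the other two by $\min\{1,2A/|s-s'|\}$. This gives
$$\mathbb E[I_2^2]\le C2^{-(1-\epsilon/2)k}\int\hat\psi(\eta s)\,ds\int\min\{1,4A^2/v^2\}\,dv\le C2^{-(1-\epsilon/2)k}/\eta .$$
By Chebyshev's inequality, $\mathbb P(I\le0)\le C2^{-k}+Ck^22^{-(1-\epsilon/2)k}/\eta$. ∎

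**Lemma 5.** For $\epsilon,\gamma\in(0,1)$ there is a $k_0$ such that every even $k\in[k_0,\delta n]$ satisfies
$$\mathbb P\bigl(D_0(x_1,\dots,x_k)>x_{k+1}2^{-(1-\epsilon)k}\bigr)\le\gamma .$$

*Proof.* The event $x_{k+1}>x_*$ has probability tending to one, uniformly in $k\le\delta n$. Condition on such a value of $x_{k+1}$, and let $y_1,\dots,y_k$ be the IID ratios described after Lemma 3. All bounds below are uniform in the conditioning value.

The differences $d_l=|y_{2l}-y_{2l-1}|$ satisfy $\mathbb P(d>x)\le Cx^{-a}$. For $x\ge4$, restricting to $y_1\le2$ and $3\le y_2\le x$ gives $M_d(x)\ge c\int_3^xy^{-a}dy$. Since $a\ge1$, it follows that $\omega(x)\to0$ uniformly. Fix $A\ge4$ so large that $\omega\le1/4$ on $[A,\infty)$, that $\mathbb P(y_1>A)\le\epsilon/8$, and that the density of $y_1$ given $y_1\le A$ is at most $A$.

Set aside the first $N=\lceil\epsilon k/8\rceil$ pairs, together with every pair that contains a value above $A$. With probability tending to one as $k\to\infty$, at most $0.6\epsilon k$ units are set aside.

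Apply Lemma 2 to the first $N$ differences. The probability that any of the $k/2$ differences exceeds $u$ is at most $4\Lambda\omega(u)/\epsilon$, which tends to zero. So with probability at least $1-16/\Lambda-o(1)$, Lemma 1 applies to the differences that were set aside. It gives balanced signs for those units, with a signed sum $t$ satisfying $|t|\le A$.

Given which units were set aside and their values, the remaining $y_i$ are IID from the law of $y_1$ given $y_1\le A$. Apply Lemma 4 to them, with $\epsilon/4$ in place of $\epsilon$ and with $\eta=2^{-(1-\epsilon)k}$. The failure probability is at most $C2^{-0.15\epsilon k}$. Choose $\Lambda$ large, and then $k_0$. ∎

### Proof of Theorem 3

(a) Since $D\le D_0$, it suffices to treat the shift-invariant version. Choose $\epsilon>0$ with $(1-2\epsilon)\liminf k/\log_2n>\kappa$. Fix $\gamma>0$ and take $B$ from Lemma 3. Number the groups from the top, and let $\Delta_b$ be the value of $D_0$ for group $b$. By Lemma 5, $\Delta_1=O_p(n^{1/a}2^{-(1-\epsilon)k})=o_p(\sqrt n)$.

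For $b\ge2$, group $b$ has ranks $s+1,\dots,s+k'$, where $k'\in\{k,k+2\}$ and $s\ge(b-1)k$. Alternating signs show that $\Delta_b$ is at most the range of the group. The groups with $s>\delta n/3$ therefore contribute at most $x_{\lfloor\delta n/3\rfloor}^2=O_p(1)$ to $V_n$ in total.

For any other group with $b\ge2$, we have $s+k'+1\le3s\le\delta n$. Put $\ell_b=x_s-x_{s+k'+1}$. On the event of Lemma 3,
$$x_{s+k'+1}>x_*,\qquad x_s\le3B^2x_{s+k'+1},\qquad \ell_b\le Cn^{1/a}b^{-1-1/a}\log n .$$
Condition on values of $x_s$ and $x_{s+k'+1}$ that satisfy the first two inequalities. The values in the group, in random order, are then IID. After an affine map of the interval between these endpoints onto $[0,1]$, their density is monotone and bounded by a constant. Balanced sums are unaffected by the shift.

Apply Lemma 4 with $t=0$ and $\eta_b=2^{-(1-2\epsilon)k}b\log^2b$. The conditional probability that $\Delta_b>\eta_b\ell_b$ is at most $C2^{-\epsilon k}/(b\log^2b)$, and it is zero if $\eta_b>1$. These probabilities sum to $o(1)$. So with probability at least $1-\gamma-o(1)$, these groups contribute at most
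$$Cn^{2/a}(\log n)^2\,4^{-(1-2\epsilon)k}\sum_{b\ge2}b^{-2/a}\log^4b=o(n).$$
The series converges because $a<2$. As $\gamma$ was arbitrary, $V_n=o_p(n)$.

(b) Let $\Delta_1$ be the absolute imbalance of the top group, in either version. Condition on $x_2,\dots,x_n$ with $x_2>x_*$. A union bound over the signs and the bounded density of $x_1/x_2$ show that $\Delta_1\le t\sqrt n$ has conditional probability at most $C2^kt\sqrt n/x_2$. For each fixed $t$, this is $O_p(2^kn^{-\kappa})=o_p(1)$. Thus $\Delta_1/\sqrt n\to\infty$ in probability.

The top group contributes $\pm\Delta_1$ with an independent fair sign, so $\mathbb P(|W^\top g|\ge\Delta_1\mid X)\ge1/2$. Now use (1). ∎

### Proof of Proposition 2

We work on the event where (5) holds and $D_0(x_1,\dots,x_m)\le x_{m+1}2^{-m/2}$. By Lemmas 3 and 5, it has probability at least $1-\gamma$ for suitable $B$ and $m_0$. The rest of the proof is deterministic. Its constants depend on $B$ but not on $m$, and we enlarge $m_0$ as needed.

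Call the units added in step 2 *helpers*, and those added in step 3 *fillers*. Label the first group by $r=m$, and each later group by the rank $r$ of its first unit. The labels are strictly increasing. By (5) and the threshold $n^{1/3}$, they are at most $Cn^{2/3}$.

For the group with label $r$, let $\rho_j$ be the absolute signed sum after $j$ helpers, and put
$$Q_j=n\rho_j^{-a},\qquad t_j=\log(Q_j/r).$$
Both are infinite if $\rho_j=0$. We prove the following by induction along the run of the algorithm.

1. Each group has $t_0\ge\frac12\log r$.
2. If $j<J$ and $\rho_j>\log n$, the next helper exists, its rank lies in $[B^{-a}Q_j/4,\ \delta n]$, and
$$t_{j+1}\ge(1+a)t_j-\sqrt{t_j}\ge\tfrac32t_j.\tag{6}$$

Under the induction hypothesis, all used units other than fillers have rank at most $\delta n\le n/2$. There is at most one filler per group, so fillers have rank above $n/2$ and value at most $C$.

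*Claim 1.* The first group has $\rho_0\le B(n/m)^{1/a}2^{-m/2}$, which suffices when $m_0$ is large. When a later group starts, every used unit of rank above $r$ is a helper or a filler. Helpers have even rank, so the second unit of the group has rank at most $r+2$. By (5), $\rho_0\le C(n/r)^{1/a}(\log r)/r$. Hence $t_0\ge a\log(r/(C\log r))\ge\frac12\log r$.

*Claim 2.* Write $Q=Q_j$. Since $t_j\ge t_0$, we have $Q\ge r^{3/2}\ge m_0^{3/2}$. Let $R$ be the number of units with value at least $\rho_j$. Because $\rho_j>\log n$, (5) gives $R<\delta n$ and $B^{-a}Q/2\le R\le B^aQ$.

Let $u$ be the number of used units of rank at most $R$. All starting units have rank at most $r+2$. By the induction hypothesis, the $i$th helper of any group has rank at least $ce^i$. At most $r$ groups have been started, so $u\le Cr\log Q$. As $r\le Q^{2/3}$, this gives $2u+2\le R/2$ for large $m_0$.

The ranks from $R-2u-1$ to $R$ include $u+1$ even ones, and one of these is unused. So the helper exists and has rank in this range. By (5),
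$$\rho_{j+1}\le x_{R-2u-1}-x_{R+1}\le C\rho_j\,\frac{r\log^2Q}{Q}.$$
Since $\log Q=t_j+\log r\le3t_j$, it follows that $t_{j+1}\ge(1+a)t_j-C\log t_j$. This implies (6) for large $m_0$, which completes the induction.

By (6), $\sum_jt_j^{-1/2}\le6t_0^{-1/2}\le1/2$ for large $m_0$. Therefore
$$t_j\ge(1+a)^jt_0\prod_{i<j}\bigl(1-t_i^{-1/2}\bigr)\ge(1+a)^j .$$
At the end of step 2, a group either has absolute sum at most $\log n$ or has received $J$ helpers. Since $2/a>1$, its squared sum after step 3 is at most
$$2(n/r)^{2/a}\exp\{-(1+a)^J\}+C\log^2n .$$
For large $m_0$ we have $2\sum_{r\ge m}r^{-2/a}\le1$. The gaps in the final pairs sum to at most $n^{1/3}$. Adding over the groups and pairs gives
$$V_n\le n^{2/a}\exp\{-(1+a)^J\}+Cn^{2/3}\log^2n+n^{2/3},$$
which proves the claim for large $n$. ∎

### Proof of Theorem 4

The lower bounds come from the following lemma, which limits how quickly the largest unit can be cancelled.

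**Lemma 6.** For $\gamma\in(0,1/2)$ there are a constant $c>0$ and numbers $\epsilon_L\downarrow0$ with the following property. For each integer $L\ge1$ and all large $n$, there is an event $\mathcal E_L$ on which, for every $k$, every signed sum over at most $k$ distinct units that includes $x_1$ has absolute value at least
$$\Delta_{L,k}=cn^{1/a}\exp\{-\epsilon_L(1+a)^k\}.$$
Moreover, $\mathbb P(\mathcal E_1)\ge1-2\gamma$ and $\mathbb P(\mathcal E_L)\ge cL^{-a}$.

*Proof.* Condition on $x_2,\dots,x_n$. Assume that $x_2>x_*$ and that the bounds on $x_r$ in (5) hold for $2\le r\le\delta n$. This has probability at least $1-\gamma$. Put $y_r=x_r/x_2$. By monotonicity, $y_r\le Cr^{-1/a}$ for all $2\le r\le n$.

The event $y_1\ge L$ has conditional probability at least $cL^{-a}$, and it is certain for $L=1$. Condition on this event as well. The density of $y_1$ is then bounded by a constant that does not depend on $L$.

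For ranks $1=r_1<r_2<\cdots<r_j$ and signs $w_1,\dots,w_j$, define
$$R_j=\sum_{l\le j}w_ly_{r_l},\qquad T_j=\sum_{l\le j}\log\bigl(Kr_l\log^2(3r_l)\bigr).$$
The conditional probability that $|R_j|<e^{-T_j}$ for some $j$, some ranks and some signs is at most
$$C\sum_{j\ge1}\Bigl(\frac2K\sum_{r\ge1}\frac1{r\log^2(3r)}\Bigr)^j .$$
Choose $K\ge3$ so that this is at most $\gamma$. Let $\mathcal E_L$ be the event that the conditions above hold and that $|R_j|\ge e^{-T_j}$ for all such choices. It has the stated probability.

Now work on $\mathcal E_L$, and fix a signed sum $R_k$ with $k$ terms. We use the following observation. Suppose that $\sum_{l>j}y_{r_l}>e^{-t}/2$ for some $j<k$ and $t\ge0$. Then some $i\ge1$ with $j+i\le k$ has $y_{r_{j+i}}\ge2^{-i-1}e^{-t}$, and so $\log r_{j+i}\le at+Ci$. Because the ranks increase,
$$\log\bigl(Kr_l\log^2(3r_l)\bigr)\le at+Ci+2\log(1+t)\qquad\text{for all }l\le j+i.\tag{7}$$

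If $|R_k|\ge1/2$ there is nothing to prove. Otherwise, since $|R_j|\ge y_1-(j-1)\ge1$ for $j\le L$, we have $k>L$ and $\sum_{l>L}y_{r_l}>1/2$. Applying (7) with $j=L$ and $t=0$ gives an index $j_1\in(L,k]$ with $T_{j_1}\le Cj_1^2$.

We construct further indices recursively. Given the current index $j$, stop if $|R_k|\ge e^{-T_j}/2$. Otherwise, $|R_j|\ge e^{-T_j}$ implies that $j<k$ and $\sum_{l>j}y_{r_l}>e^{-T_j}/2$. Then (7) with $t=T_j$ gives a new index $j'=j+i\le k$ with
$$T_{j'}\le(1+ai)T_j+Ci^2+2i\log(1+T_j).$$
In particular $1+T_{j'}\le C^i(1+T_j)$, so $\log(1+T_j)\le Cj$ at every constructed index. Substituting this back and using $1+ai\le(1+a)^i$ gives
$$\frac{T_{j'}}{(1+a)^{j'}}\le\frac{T_j}{(1+a)^j}+\frac{C(j')^2}{(1+a)^{j'}} .$$
The construction stops at some $j\le k$. At that index,
$$T_j\le\epsilon_L(1+a)^k,\qquad\text{where}\quad\epsilon_L=C\sum_{i>L}i^2(1+a)^{-i}.$$
The constant $C$ does not depend on $L$. Thus $|R_k|\ge\frac12\exp\{-\epsilon_L(1+a)^k\}$. This bound decreases in $k$, so it also covers sums with fewer terms. Multiplying by $x_2\ge cn^{1/a}$ completes the proof. ∎

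Consider any design with group size at most $k$, and let $G$ be the group containing the largest unit. The groups contribute independent mean-zero terms to $W^\top g$, so $V_n\ge\Delta_{L,k}^2$ on $\mathcal E_L$. Taking $L=1$ gives the lower bound in (a). The upper bound is Proposition 2, with $m$ fixed and $J=k-m-1$.

For sufficiency in (b), take $J=\lceil\log_{1+a}\log n\rceil+1$. Let the even number $m$ tend to infinity slowly enough that $m\le\log n$ and $m+J+1\le k_n$. Then $(1+a)^J\ge2\log n$, and Proposition 2 gives $V_n\le1+n^{3/4}$ with probability tending to one.

For necessity, we first show that on $\mathcal E_L$,
$$\mathbb P\bigl(|W^\top g|\ge\Delta_{L,k}\mid X\bigr)\ge1/2.\tag{8}$$
Condition on the assignments outside $G$. Suppose that two assignments $w,w'$ of $G$ differ at the largest unit, and that both make $|W^\top g|<\Delta_{L,k}$. Then $(w-w')/2$ defines a signed sum that contradicts Lemma 6. So the event $|W^\top g|<\Delta_{L,k}$ forces one particular treatment for the largest unit. That treatment has conditional probability $1/2$, which proves (8).

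Now suppose that $k_n-\log_{1+a}\log n$ is bounded above along a subsequence, so that $(1+a)^{k_n}\le C_0\log n$ there. Choose $L$ with $\epsilon_LC_0\le\kappa/2$, where $\kappa=1/a-1/2$. By (8), along this subsequence $|W^\top g|\ge cn^{1/2+\kappa/2}$ with probability at least $cL^{-a}/2$. By (1), the designs are not root-$n$ consistent. ∎

### Proof of Theorem 5

Since $(1+a)^J\ge2\log n$, Proposition 2 gives $\mathbb E[(W^\top h)^2\mid X]=o_p(n)$. Steps 1–3 create $O_p(n^{2/3})$ groups, each of size at most $2\log n$ for large $n$. They contain $N=O_p(n^{2/3}\log n)$ units in total, and all other units are in pairs. This proves $\sum_G|G|^2=2n+o_p(n)$.

For efficiency, it remains to bound the mean squared imbalance of $\phi_i=\phi(h(X_i))$. By the Cauchy–Schwarz and Hölder inequalities, the groups from steps 1–3 contribute at most
$$2(\log n)\,N^{1-2/p}\Bigl(\sum_i|\phi_i|^p\Bigr)^{2/p}=o_p(n).$$
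For the pairs, fix $\epsilon>0$ and choose a step function $\phi_0$, with finitely many steps, such that $\mathbb E[(\phi(h)-\phi_0(h))^2]\le\epsilon$. The pairs span nonoverlapping intervals, so the squared within-pair differences of $\phi_0$ sum to at most its squared total variation. Those of $\phi-\phi_0$ sum to at most $2n\epsilon+o_p(n)$. Since $\epsilon$ is arbitrary, $V_n=o_p(n)$.

The first term of (1) is therefore $o_p(n^{-1/2})$. Given $(X,Z)$, the second term times $\sqrt n$ is a sum of independent mean-zero variables, with variance
$$\frac2n\sum_i\bigl(\sigma_1^2(X_i)+\sigma_0^2(X_i)\bigr)+\frac2n\sum_iW_i\bigl(\sigma_1^2(X_i)-\sigma_0^2(X_i)\bigr).$$
The first average tends to $\nu^2$. In the second, truncate the summands at a fixed level. The truncated part tends to zero in probability by (3), and the remainder has arbitrarily small absolute mean by Assumption 1.

Finally, let $e_i(z)=Y_i(z)-\mu_z(X_i)$. The conditional Lindeberg sum at level $\epsilon$ has expectation at most
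$$4\sum_{z\in\{0,1\}}\mathbb E\bigl[e_1(z)^2\mathbf 1\{|e_1(z)|>\epsilon\sqrt n/2\}\bigr],$$
which tends to zero. The Lindeberg central limit theorem, applied conditionally along almost surely convergent subsequences, gives the stated limit. ∎
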